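\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\jj}{\mathrm{j}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dopt}{\dist_{\mathrm{opt}}}
\newcommand{\TD}{T_{\mathtt{DRAP}}}

\title{A short proof of local linear convergence\\
of the DRAP algorithm for phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

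\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Thao,
Soloviev and Verhaegen for convex combinations of the alternating projection and
Douglas--Rachford operators in phase retrieval. The proof shows that each step
contracts the distance to one explicit set. It needs no singular value
decomposition, and it closes a gap in the original argument. It also yields every
rate above the spectral constant, on an explicit neighborhood that does not
depend on the relaxation parameter.
\end{abstract}

\section{Introduction}\label{s:intro}

In \emph{phase retrieval}, a complex signal has to be reconstructed from the
moduli of linear measurements. The problem arises whenever a detector records
intensities only, as in crystallography, microscopy and wavefront sensing; see
the survey \cite{FanStr20}. The classical methods of Gerchberg and Saxton
\cite{GerSax72} and Fienup \cite{Fie82} can be read as projection algorithms for
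a nonconvex feasibility problem \cite{BauComLuk02}. The two basic algorithms of
this kind are alternating projection (AP) and Douglas--Rachford (DR). The DRAP
algorithm of Thao \cite{Tha18} interpolates between them.

Chen and Fannjiang \cite{CheFan18} formulated a spectral gap condition
$\sigma_2<1$ for local linear convergence of DR, and Li and Zhou \cite{LiZho17}
adapted their analysis to relaxed averaged alternating reflections. The main
theorem of Thao, Soloviev and Verhaegen \cite[Theorem~1]{ThaSolVer20} states that
the same condition suffices for DRAP.\footnote{We refer to the arXiv version of
February 2020. Its second criterion, which assumes metric subregularity, is a
specialization of \cite[Theorem~2]{Tha18} and is not reproved here.} Their
argument linearizes the operator, takes the singular value decomposition of a
real form of the propagation matrix, imports the extreme singular vectors from
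\cite{CheFan18}, and computes the optimal global phase of each iterate. It
concludes that the reconstruction error shrinks at every step. That conclusion is
stronger than the theorem, and it can fail (see Remark~\ref{r:comparison} and
Section~\ref{s:example}).

The contribution of this paper is a direct proof of the theorem for all
relaxation parameters, DR included (Theorem~\ref{t:main}). We measure the
distance from the iterate to an explicit set $Z$. This distance bounds the
reconstruction error, equals it at the starting point, and does shrink at every
step. Apart from orthogonal projections, the proof uses only the Cauchy--Schwarz
inequality and one inequality for a complex number.

Several of the ideas come from earlier work. Near a solution, $Z$ consists of
the fixed points of DR described in \cite{CheFan18} and
\cite[Section~2.1]{FanZha20}. For DR on two subspaces, Bauschke et al.\
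\cite[Theorems~4.1 and~4.3]{BauBelNghPhaWan14} split the error into two
orthogonal parts, bound each by the Friedrichs angle, and control the projected
iterates by the distance to the fixed points. Our proof is a nonlinear version of
theirs. Linearizing at a nearest point is a familiar device for projection
methods on manifolds \cite{LewMal08,FalGis21}. There the nearest point is taken
in the intersection of the two sets, and the contraction estimate
\cite[Theorem~4]{FalGis21} excludes DR. None of these results is assumed below.

Sections~\ref{s:problem} and~\ref{s:algorithm} set up the problem and the
algorithm. The whole proof is in Section~\ref{s:convergence}.
Section~\ref{s:example} works out a small example.

\medskip
\noindent\textbf{Mathematical notation.}
We write $\jj=\sqrt{-1}$ and $\Sbb=\{\alpha\in\Cbb : |\alpha|=1\}$. The product
$\odot$, quotients, moduli, squares, square roots, $\Re$ and $\Im$ act on vectors
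entry by entry. Norms are Euclidean, and $\dist(y,\Omega)$ is the distance from
$y$ to a set $\Omega$. As in \cite{CheFan18}, orthogonality refers to the real
inner product $\ip{u}{v}:=\Re(u^*v)$. Thus, for a real vector $s$,
\[
\ip{s}{v}=\ip{s}{\Re v},\qquad \ip{\jj s}{v}=\ip{s}{\Im v}.
\]

\section{Problem formulation}\label{s:problem}

\subsection{Phase retrieval}

Let $M\in\Cbb^{N\times n}$ satisfy $M^*M=I_n$. The phase diversity matrices of
\cite{ThaSolVer20} have this property, and nothing more about $M$ will be needed.
The task is to recover $\hat x\in\Cbb^n$ from the intensities $r=|M\hat x|^2$. We
put $\hat y:=M\hat x$ and $b:=\sqrt r$. The data do not change when $\hat x$ is
multiplied by a number in $\Sbb$, so the \emph{reconstruction error} of $x$ is
defined as
\[
\dopt(x,\hat x):=\min_{\alpha\in\Sbb}\norm{\alpha x-\hat x}=\dist(x,\Sbb\hat x).
\]

\subsection{Feasibility model and projectors}

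In the Fourier domain, one looks for a point of $A\cap B$, where
\[
A:=M(\Cbb^n),\qquad B:=\{y\in\Cbb^N : |y|=b\}.
\]
The projectors on $A$, on $A^\perp$ and on $B$ are, respectively,
\[
P:=MM^*,\qquad Q:=I_N-P,\qquad P_B(y)=b\odot\frac{y}{|y|}.
\]
When $y_i=0$, the quotient $y_i/|y_i|$ may be any point of $\Sbb$.

\section{Projection algorithms}\label{s:algorithm}

For a relaxation parameter $\lambda\in[0,1]$, the DRAP operator is
\[
\TD:=P\big((1+\lambda)P_B-\lambda\Id\big)-\lambda(P_B-\Id).
\]
It is the AP operator for $\lambda=0$, the DR operator for $\lambda=1$, and their
convex combination in between. Collecting the terms that contain $\lambda$ splits
a step into its components in $A$ and $A^\perp$: the points $y^+\in\TD(y)$ are
\begin{equation}\label{e:split}
y^+=Pp+\lambda Q(y-p),\qquad p\in P_B(y).
\end{equation}
In particular, $\TD(\alpha y)=\alpha\TD(y)$ for all $\alpha\in\Sbb$.

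\section{Convergence analysis}\label{s:convergence}

Throughout this section we make the two assumptions of
\cite[Section~4.1]{ThaSolVer20}. The first is that no intensity vanishes:
\begin{equation}\label{e:positive}
\beta:=\min_{1\le i\le N}b_i>0.
\end{equation}
The second is the spectral gap condition. With $Y:=\diag(\hat y/|\hat y|)$ and
$L:=Y^*M$, it reads
\begin{equation}\label{e:gap}
\sigma_2:=\max\big\{\norm{\Im(Lx)} : x\in\Cbb^n,\ \norm{x}=1,\
x\perp\jj\hat x\big\}<1.
\end{equation}

The diagonal unitary matrix $Y^*$ commutes with $P_B$, and $Y^*MM^*=LL^*Y^*$.
Hence $y\mapsto Y^*y$ maps DRAP sequences for $M$ to DRAP sequences for $L$. It
sends $Mx$ to $Lx$ and preserves the reconstructions, as $L^*Y^*y=M^*y$. We may
therefore replace $M$ by $L$ and \emph{assume that $\hat y=b$}. Then $A$ contains
$b$ and $\jj b$, and \eqref{e:gap} gives
\begin{equation}\label{e:gapA}
\norm{\Im a}\le\sigma_2\norm{a}\quad\text{for all } a\in A
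\text{ with } a\perp\jj b.
\end{equation}

\subsection{Two elementary estimates}

The first estimate concerns $B$ alone. Its error term vanishes on real vectors.

\begin{lemma}[approximation of $P_B$]\label{l:PB}
If $0<\varepsilon\le1/4$ and $\norm{y-b}\le\varepsilon\beta$, then $y$ has no
zero entry and
\[
\norm{P_B(y)-b-\jj\Im y}\le3\varepsilon\norm{\Im y}.
\]
\end{lemma}

\begin{proof}
Fix $i$ and put $z:=y_i/b_i$, so that $|z-1|\le\varepsilon$. The number
$u:=z/|z|$ satisfies $\Re u>0$ and
$|\Im u|\le\frac43|\Im z|\le\frac43\varepsilon$. Hence
\[
|\Re u-1|\le1-(\Re u)^2=(\Im u)^2\le\tfrac43\varepsilon|\Im u|,\qquad
|\Im u-\Im z|=\big|1-|z|\big|\,|\Im u|\le\varepsilon|\Im u|.
\]
Thus $|u-1-\jj\Im z|\le\frac53\varepsilon|\Im u|\le3\varepsilon|\Im z|$. Multiply
by $b_i$, square, and sum over $i$.
\end{proof}

The second estimate concerns $A$ alone. It involves the real subspace
\[
K:=\Rbb^N\cap A^\perp .
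\]

\begin{lemma}[consequences of the spectral gap]\label{l:gap}
Let $s,t\in\Rbb^N$ with $s\perp b$ and $t\perp K$. Then
\[
\norm{P(\jj s)}\le\sigma_2\norm{s},\qquad \norm{Qt}\le\sigma_2\norm{t}.
\]
\end{lemma}

\begin{proof}
The vector $a:=P(\jj s)$ satisfies $\ip{a}{\jj b}=\ip{\jj s}{\jj b}=0$. So
\eqref{e:gapA} gives
$\norm{a}^2=\ip{\jj s}{a}=\ip{s}{\Im a}\le\sigma_2\norm{s}\norm{a}$, which is the
first inequality.

Next, $K$ is the orthogonal complement of $\Re A$ in $\Rbb^N$, so $t=\Re a'$ for
some $a'\in A$. After subtracting a real multiple of $\jj b$, we have
$a'\perp\jj b$. With $\kappa:=1-\sigma_2^2$, inequality \eqref{e:gapA} becomes
$\kappa\norm{a'}^2\le\norm{t}^2$. Since $\norm{Qt}=\dist(t,A)$,
\[
\norm{Qt}^2\le\norm{t-\kappa a'}^2
=(1-2\kappa)\norm{t}^2+\kappa^2\norm{a'}^2
\le(1-\kappa)\norm{t}^2=\sigma_2^2\norm{t}^2.\qedhere
\]
\end{proof}

Lemma~\ref{l:gap} is an instance of the classical fact that two subspaces, here
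$A$ and $\jj\Rbb^N$, have the same Friedrichs angle as their orthogonal
complements; see \cite[Fact~2.3]{BauBelNghPhaWan14}.

\subsection{Linear convergence}

We measure progress by the distance to the closed set
\[
Z:=\{\alpha(b+h) : \alpha\in\Sbb,\ h\in K\}.
\]

\begin{lemma}[one step of DRAP]\label{l:step}
Let $c\in(\sigma_2,1)$ and $\varepsilon:=(c-\sigma_2)/4$. If
$\dist(y,A)+\dist(y,Z)\le\varepsilon\beta$ and $y^+\in\TD(y)$, then
\[
\dist(y^+,Z)\le c\dist(y,Z),\qquad
\dist(y^+,A)\le\dist(y,A)+\dist(y,Z).
\]
\end{lemma}

\begin{proof}
The statement is invariant under multiplication of $y$ and $y^+$ by a number in
$\Sbb$. So we may assume that a point of $Z$ nearest to $y$ is $b+h$ with
$h\in K$. Write
\[
y=b+h+v,\qquad v=t+\jj s+\jj\theta b
\qquad(s,t\in\Rbb^N,\ s\perp b,\ \theta\in\Rbb).
\]
Then $\norm{v}=\dist(y,Z)$. The set $Z$ contains the affine space $b+K$ and the
circle $\Sbb(b+h)$, so minimality gives $v\perp K$ and $v\perp\jj(b+h)$.

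The first relation yields $t\perp K$ and $\norm{h}^2=\ip{h}{y}=\ip{h}{Qy}$. Hence
$\norm{h}\le\dist(y,A)$, and $\norm{y-b}\le\norm{h}+\norm{v}\le\varepsilon\beta$.
The second relation yields
\[
|\theta|\,\norm{b}^2=|\ip{v}{\jj b}|=|\ip{v}{\jj h}|
\le\varepsilon\norm{b}\norm{v},
\]
that is, $\norm{\theta b}\le\varepsilon\norm{v}$. Since
$\Im y=\Im v=s+\theta b$, Lemma~\ref{l:PB} now shows that
\[
p:=P_B(y)=b+\jj s+w\quad\text{with}\quad\norm{w}\le4\varepsilon\norm{v}.
\]

Insert $p$ and $y-p=h+t+\jj\theta b-w$ into \eqref{e:split}. As $Pb=b$, $Qb=0$
and $Qh=h$,
\[
y^+-(b+\lambda h)=\big[P(\jj s)+\lambda Qt\big]+\big[Pw-\lambda Qw\big].
\]
Each bracket is a sum of two orthogonal vectors. By Lemma~\ref{l:gap}, the first
bracket has norm at most
$\sigma_2(\norm{s}^2+\norm{t}^2)^{1/2}\le\sigma_2\norm{v}$. The second has norm
at most $\norm{w}$. Therefore
\[
\norm{y^+-(b+\lambda h)}\le(\sigma_2+4\varepsilon)\norm{v}=c\dist(y,Z).
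\]
Both claims follow, because $b+\lambda h$ lies in $Z$ and its distance to $A$ is
$\lambda\norm{h}\le\dist(y,A)$.
\end{proof}

\begin{theorem}[linear convergence of DRAP]\label{t:main}
Assume \eqref{e:positive} and \eqref{e:gap}, and fix any $\lambda\in[0,1]$ and
any $c\in(\sigma_2,1)$. Let $y^{(k+1)}\in\TD(y^{(k)})$ for $k\ge0$, where
$y^{(0)}=Mx^{(0)}$ and
\begin{equation}\label{e:radius}
\dopt(x^{(0)},\hat x)\le\tfrac14(1-c)(c-\sigma_2)\beta .
\end{equation}
Then the reconstructions $x^{(k)}:=M^*y^{(k)}$ satisfy
\begin{equation}\label{e:rate}
\dopt(x^{(k)},\hat x)\le c^k\dopt(x^{(0)},\hat x)\qquad(k=0,1,2,\ldots).
\end{equation}
\end{theorem}

\begin{proof}
Let $\varepsilon:=(c-\sigma_2)/4$ and
\[
V(y):=\dist(y,A)+\frac{\dist(y,Z)}{1-c}.
\]
If $V(y)\le\varepsilon\beta$, then Lemma~\ref{l:step} applies to $y$, and it
gives $V(y^+)\le V(y)$ because $1+\frac{c}{1-c}=\frac1{1-c}$.

Since $M$ is an isometry and $M(\Sbb\hat x)\subset Z$, we have
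$\dist(y^{(0)},Z)\le\dopt(x^{(0)},\hat x)$. Together with $y^{(0)}\in A$ and
\eqref{e:radius}, this gives $V(y^{(0)})\le\varepsilon\beta$. By induction,
Lemma~\ref{l:step} applies to every $y^{(k)}$. Finally, $M^*$ is nonexpansive and
vanishes on $K$, so it maps $Z$ onto $\Sbb\hat x$, and
\[
\dopt(x^{(k)},\hat x)\le\dist(y^{(k)},Z)\le c^k\dist(y^{(0)},Z)
\le c^k\dopt(x^{(0)},\hat x).\qedhere
\]
\end{proof}

\begin{remark}[rate and region of convergence]\label{r:region}
The assertion of \cite[Theorem~1]{ThaSolVer20} is that \eqref{e:rate} holds for
some $c\in(\sigma_2,1)$ when $x^{(0)}$ is close enough to $\hat x$.
Theorem~\ref{t:main} gives it for every such $c$, on the region
\eqref{e:radius}. Neither this region nor $Z$ depends on $\lambda$, so the proof
also allows $\lambda$ to change from step to step.
\end{remark}

\begin{remark}[comparison with the original argument]\label{r:comparison}
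The proof in \cite{ThaSolVer20} bounds $\dopt(x^{(k+1)},\hat x)$ by
$c\dist(y^{(k)},\Sbb\hat y)$. Its last display then equates
$\dist(y^{(k)},\Sbb\hat y)$ with $\dopt(x^{(k)},\hat x)$. However,
\[
\dist(y^{(k)},\Sbb\hat y)^2=\dopt(x^{(k)},\hat x)^2+\dist(y^{(k)},A)^2,
\]
and for $\lambda>0$ the iterates generally leave $A$. Their component in
$A^\perp$ must therefore be controlled as well. This is the purpose of $K$ and of
the second inequality of Lemma~\ref{l:gap}. The first inequality, proved in two
lines, replaces all the singular value analysis of \cite{ThaSolVer20}.
\end{remark}

\section{A worked example}\label{s:example}

This section is not needed for the proof. It shows that the reconstruction error
can increase arbitrarily close to a solution, as is known for DR on subspaces
\cite[Section~7]{BauBelNghPhaWan14}. It also shows that the threshold $\sigma_2$
in Theorem~\ref{t:main} cannot be lowered in general.

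Take $n=2$ and two images, formed by the unitary discrete Fourier transform with
the phase diversity matrices $I_2$ and $\diag(1,\jj)$. The columns of $M$ are
then
\[
b=\tfrac12(1,1,1,1)^T,\qquad a=\tfrac12(1,-1,\jj,-\jj)^T.
\]
Let $\hat x=(1,0)^T$, so that $\hat y=b$. The vectors $b,a,\bar a$ are
orthonormal for the Hermitian product. Hence $\bar a\in A^\perp$, and
$\norm{\Im(\xi b+\zeta a)}=|\zeta|/\sqrt2$ for $\xi\in\Rbb$ and $\zeta\in\Cbb$.
This gives $\sigma_2=1/\sqrt2$.

By \eqref{e:split} and Lemma~\ref{l:PB}, the real derivative of $\TD$ at its
fixed point $b$ is $Jv=P(\jj\Im v)+\lambda Q\Re v$. Thus
\[
Ja=\tfrac12(a+\lambda\bar a),\qquad J\bar a=\tfrac12(-a+\lambda\bar a).
\]
Start from $x^{(0)}=(1,\tau)^T$ and let $\tau\downarrow0$. For each fixed $k$,
the chain rule gives $\dopt(x^{(k)},\hat x)=|\gamma_k|\tau+o(\tau)$, where
$\gamma_k$ is the coefficient of $a$ in $J^ka$:
\[
\gamma_0=1,\quad \gamma_1=\frac12,\quad \gamma_2=\frac{1-\lambda}4,\quad
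\gamma_3=\frac{1-2\lambda-\lambda^2}8,\quad
\gamma_4=\frac{1-3\lambda-\lambda^2-\lambda^3}{16}.
\]
For $2/3\le\lambda\le1$ we have $|\gamma_3|>|\gamma_2|$, so the third step
increases the reconstruction error for all small $\tau$. For $\lambda=1$ we have
$|\gamma_4|=1/4=\sigma_2^4$, so \eqref{e:rate} with $0<c<\sigma_2$ fails at
$k=4$ for all small $\tau$.

\end{document}
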